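# A Normal Maximum Principle with Shape-Independent Bounds for Optimal Control among Convex Obstacles

Claude

*Autonomous unpublished manuscript*

A maximum principle is derived for problems in which an output must avoid $r$ open convex obstacles. The obstacles may be nonsmooth, and may touch or overlap. The data are Lipschitz, the dynamics are affine and the cost is positive definite quadratic in an unconstrained control, and the control can steer the output in every direction. The initial state is fixed and the final output is fixed or free. The principle holds in normal form, with no qualification on the obstacles. The variations of the costate and of the optimal control obey a bound which depends on the obstacles only through their number. In particular, a shortest path among $r$ convex obstacles in $\mathbb R^k$ has total curvature at most $C(k,r)$.

## 1. INTRODUCTION

In [13] Vinter and Pappas obtain a maximum principle for nonsmooth problems with state constraints. They solve easier problems, scale the multipliers of each to have total size one, and pass to the limit. The scaling supplies compactness, but the cost multiplier may vanish in the limit, and the conclusion can then be empty. If a trajectory passes between two obstacles at a point where they touch, two cancelling point masses satisfy the conditions whether or not the trajectory is optimal.

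We show that the scaling can be dispensed with for the constraints of obstacle and collision avoidance,

$$h(t,x(t))\notin O_1\cup\dots\cup O_r,\qquad t\in[0,1],\tag{1.1}$$

where the $O_i$ are arbitrary open convex sets. The system is to be affine and the cost positive definite quadratic in an unconstrained control, which acts with full rank on the velocity of $h$. The endpoint conditions are those of Section 3. We bound the resultant of the constraint multipliers independently of the shapes, sizes and positions of the obstacles.

The idea is as follows. The acceleration of the output $y$ is essentially normal to the obstacles. If all the normals met during some interval are almost orthogonal to a vector $e$, then the coordinate $e\cdot y$ is almost unaccelerated, and an induction on the number of uncontrolled coordinates applies. If there is no such $e$, the normals determine a central curve, whose acceleration is bounded by that of the coordinates already controlled. Optimality limits the motion of $y$ around this curve. The interval can therefore be divided into parts on each of which a vector $e$ exists or fewer normal directions are met.

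In finite dimensions, differentiable reverse convex constraints have long been known to need no qualification [2]. In optimal control, normality is usually obtained from inward pointing conditions [4, 10], and regularity of controls from independence of the active constraint gradients [5, 11]. These conditions fail where obstacles touch, and the resulting constants deteriorate as obstacles become thin.

For shortest paths, the mass of the resultant multiplier is comparable to the total curvature. Liberman's lemma [9] makes this finite on any one convex surface. Agarwal, Har-Peled, Sharir and Varadarajan [1] asked whether there is a bound independent of the surface. Bárány, Kuperberg and Zamfirescu [3] gave a bound which depends on the ratio of circumradius to inradius, and showed that shortest paths can spiral arbitrarily often. Lebedeva and Petrunin [8] answered the question affirmatively for one convex body in $\mathbb R^3$, using the geometry of surfaces. Theirs is the closest earlier result known to us. Corollary 7.1 gives the answer in every dimension, for any fixed number of possibly overlapping bodies. Our constants are not explicit.

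## 2. NOTATION, ETC.

Norms are Euclidean, $d_A$ is the distance function of $A$, Var is total variation, and $\partial$ is Clarke's generalized gradient. A vector $\gamma$ is an *outer normal* to an open convex set $O$ at a boundary point $y$ if $\gamma\cdot(y'-y)\le0$ for all $y'\in O$.

A convex function $\phi$ *controls* $f$ if $\phi+f$ and $\phi-f$ are convex. If $\phi$ controls $f_1,\dots,f_j$ and $F$ is convex and $\Lambda$-Lipschitz, then $F(f_1,\dots,f_j)+\sqrt j\,\Lambda\phi$ is convex. To see this, write $F$ as a supremum of affine functions. Thus differences of convex Lipschitz functions are closed under composition, with bounds on the constants (cf. [6]).

Let $J=[a,b]$. The *chord* $f_J$ is the affine function which agrees with $f$ at $a$ and $b$. Integrable functions are identified with measures. For a finite measure $\mu$ on $(a,b)$, $G_J\mu$ is the function which vanishes at $a,b$ and has second derivative $-\mu$. If $\mu\ge0$ it is concave, it increases with $J$, and

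$$\max G_J\mu\le\int\operatorname{dist}(t,\partial J)\,d\mu\le2\max G_J\mu.\tag{2.1}$$

For a positive affine function $\ell$ on $J$ we put $\|\mu\|_{J,\ell}=\max_J\,(G_J|\mu|)/\ell$.

Suppose $f'$ has bounded variation. Then $f_J-f=G_Jf''$, whence

$$\operatorname{Var}f\le|f(b)-f(a)|+4\max G_J|f''|.\tag{2.2}$$

If $f$ is real valued, lies within $\ell$ of an affine function, and satisfies $f''\ge-\mu$ with $\mu\ge0$, then $|f''|\le f''+2\mu$ gives

$$G_J|f''|\le2\ell+2G_J\mu.\tag{2.3}$$

If $\phi$ is convex and $\Lambda$-Lipschitz, second differences show that, for vector valued $f$,

$$(\phi\circ f)''\ge-\Lambda|f''|.\tag{2.4}$$

To *normalize* $(J,\ell)$ is to make the substitution

$$\tau=\frac{(t-a)\ell(b)}{(b-a)\ell(t)}\in[0,1],\qquad f^*(\tau)=\frac{f(t)}{\ell(t)}.$$

Here $dt=\kappa\ell^2d\tau$ with $\kappa$ constant, and $(f^*)''$ is the image of the measure $\kappa\ell f''$. The substitution therefore preserves affine functions, convex functions, and the potentials $G$ over subintervals. If $f$ vanishes at the ends of a subinterval, then $\int|(f^*)'|^2d\tau=\kappa\int|f'|^2dt$ there.

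## 3. A MAXIMUM PRINCIPLE

Let $O_1,\dots,O_r\subset\mathbb R^k$ be open and convex, and let $h:\mathbb R\times\mathbb R^n\to\mathbb R^k$ be continuously differentiable. A pair $(u,x)$ is *admissible* if $u\in L^2([0,1];\mathbb R^m)$,

$$\dot x=a(t,x)+B(t,x)u,\qquad x(0)=x_0,$$

and (1.1) holds. We also allow, as an option, the terminal condition $h(1,x(1))=y_1$. The problem is

$$(P)\qquad\min\Big\{g(x(1))+\int_0^1l(t,x,u)\,dt:\ (u,x)\text{ admissible}\Big\},$$

where $l=\frac12u^TQ(t,x)u+b(t,x)\cdot u+l_0(t,x)$ and $Q$ is symmetric. Put $D=h_xB$ and $H=p\cdot(a+Bu)-l$.

The hypotheses concern an admissible pair $(\bar u,\bar x)$, a number $K\ge1$, and the set $\mathcal X=\{(t,x):|x-\bar x(t)|\le1/K\}$.

**(H1)** On $\mathcal X$, the functions $a,B,Q,b,h_t,h_x$ are bounded by $K$ and $K$-Lipschitz. The functions $l_0$ and $g$ are bounded by $K$ and $K$-Lipschitz in $x$, and $l_0$ is measurable in $t$.

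**(H2)** On $\mathcal X$, the eigenvalues of $Q$ and of $DD^T$ are at least $1/K$.

**(H3)** $\|\bar u\|_{L^2}\le K$, and no admissible pair whose trajectory has its graph in $\mathcal X$ has lower cost.

**THEOREM 3.1.** *Assume (H1)–(H3), and let $\bar y(t)=h(t,\bar x(t))$. Then there exist*

- *a function $p$ of bounded variation,*
- *a vector $\chi$, which is zero if there is no terminal condition,*
- *finite measures $\nu_i\ge0$ supported in $\{t:\bar y(t)\in\partial O_i\}$, and*
- *Borel functions $\gamma_i$ which are $\nu_i$-a.e. unit outer normals to $O_i$ at $\bar y(t)$,*

*such that, with $d\Gamma=\sum_i\gamma_i\,d\nu_i$,*

$$-dp\in\partial_xH(t,\bar x,p,\bar u)\,dt+h_x^T\,d\Gamma,\tag{3.1}$$

$$-p(1)\in\partial g(\bar x(1))+h_x^T\chi,\tag{3.2}$$

$$H(t,\bar x,p,\bar u)=\max_uH(t,\bar x,p,u)\quad\text{a.e.}\tag{3.3}$$

*Moreover, after $\bar u$ is changed on a null set,*

$$\sup|p|+\operatorname{Var}p+\sup|\bar u|+\operatorname{Var}\bar u+|\Gamma|([0,1])\le C,\tag{3.4}$$

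*where $C$ depends only on $K,n,m,k$ and $r$.*

Inclusion (3.1) means that $p(t)=p_0-\int_0^t\zeta\,ds-\int_{[0,t]}h_x^Td\Gamma$ for some vector $p_0$ and some integrable selection $\zeta$ of $\partial_xH$. The uniform bound concerns the resultant $\Gamma$. Of the separate $\nu_i$ we assert only that they are finite.

Suppose that the data in (H1) are locally Lipschitz, that $Q$ is positive definite and that $D$ has rank $k$. Then every strong local minimizer satisfies the hypotheses for some $K$. Three examples show the limits of the theorem.

(i) The bound must depend on the radius of optimality in (H3). A helix of unit length and fixed pitch angle on a cylinder of radius $s$ is a strong local minimizer of $\int|\dot x|^2$ outside the cylinder, and its total curvature is of order $1/s$. So (3.4) does not follow from (3.1)–(3.3).

(ii) The rank condition cannot be omitted. Take $\dot x=tu$, $x(0)=0$, $x\ge0$ and $l=u+u^2/2$. Since $\int u=x(1)+\int x/t^2\ge0$, the control $\bar u=0$ is optimal. But (3.3) forces $p=1/t$.

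(iii) One cannot also confine the output to a convex set. For compact $A\subset\mathbb R^2$ the function $\phi(\xi)=|\xi|^2-d_A(\xi)^2$ is convex. Removing the obstacle $\{s>\phi(\xi)\}$ from the convex set $\{s\ge|\xi|^2\}$ leaves exactly the lift of $A$ to the paraboloid. If $A$ is a rectifiable arc of infinite total curvature, the minimizer of $\int|\dot x|^2$ between its ends has a velocity of unbounded variation.

## 4. PRELIMINARY LEMMAS

Call a set *free of order $r$* if its complement is a union of at most $r$ open convex sets. The first lemma is a nonlinear form of Fourier–Motzkin elimination. Its use to build comparison paths follows the use of Lipschitz cells in subanalytic geometry [7].

**LEMMA 4.1.** *There is $N=N(k,r)$ such that every set $S\subset\mathbb R^k$ which is free of order $r$ is a union of at most $N$ sets $Z$ with the following properties. Each $Z$ is free of order $N$, and there is a retraction $\Pi_Z:\mathbb R^k\to Z$ whose components are differences of convex $N$-Lipschitz functions.*

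*Proof.* We use induction on $k$, the case $k=0$ being trivial. Discard empty obstacles. By compactness there are $c>0$ and a finite set of unit vectors $e$ such that any $r$ unit vectors satisfy $|e\cdot\gamma_i|\ge c$, $i=1,\dots,r$, for one of these $e$.

Fix $e$ and signs $\sigma_i$. Let $S'$ consist of the points $x$ such that, for each $i$, some unit vector $\gamma$ with $\sigma_ie\cdot\gamma\ge c$ satisfies $\gamma\cdot x\ge\sup_{x'\in O_i}\gamma\cdot x'$. By separation, $S$ is the union of the sets $S'$. Suppose $S'\ne\emptyset$, and write $x=(\xi,s)$ with $s=e\cdot x$.

If $\sigma_i=1$, the $i$th condition reads $s\ge f_i(\xi)$, where $f_i$ is a minimum of affine functions of slope at most $1/c$. The minimum is attained because support functions are lower semicontinuous. So $f_i$ is concave and $1/c$-Lipschitz. If $\sigma_j=-1$, the condition reads $s\le f_j(\xi)$ with $f_j$ convex and $1/c$-Lipschitz.

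The projection of $S'$ along $e$ is thus the complement of the union of the open convex sets $\{f_i>f_j\}$, where $\sigma_i=1$ and $\sigma_j=-1$. Cover it by sets $Z'$ using the induction hypothesis. Take $Z=S'\cap\{\xi\in Z'\}$ and

$$\Pi_Z(\xi,s)=\Big(\xi',\ \max\big\{\max_{\sigma_i=1}f_i(\xi'),\ \min\{s,\min_{\sigma_j=-1}f_j(\xi')\}\big\}\Big),\qquad\xi'=\Pi_{Z'}\xi.$$

The composition rule of Section 2 completes the proof. ∎

Now let $S=\mathbb R^k\setminus\bigcup O_i$, and call the sets supplied by the lemma its *cells*. Apply the lemma again to each intersection of two cells, and call the resulting sets *junctions*. For a cell or junction $Z$ put $\Delta_Z=\Pi_Z-\mathrm{id}$. Choose a convex Lipschitz function $\psi_0$ which controls every $|\Delta_Z|$ and every component of every $\Delta_Z$. Write $O_A=\bigcap_{i\in A}O_i$ and set

$$\psi=\psi_0+\sum_{O_A\neq\emptyset}d_{O_A}.$$

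The function $\psi$ and the $\Delta_Z$ have a Lipschitz constant $\Lambda\ge1$ which depends only on $k$ and $r$.

Until the end of Section 5, $y:I\to S$ is a curve on a compact interval, with absolutely continuous derivative. It is assumed to have two properties, for some $K\ge1$ and $\varepsilon_0>0$.

**(A1)** If $J\subset I$ and $\sigma:J\to S$ is absolutely continuous and agrees with $y$ at the ends of $J$, then
$$\int_J|\dot y-\dot y_J|^2\le K\int_J|\dot\sigma-\dot y_J|^2+K|J|^3.$$

**(A2)** For a.e. $t$ there is a vector $\gamma(t)$, either zero or a unit outer normal at $y(t)$ to some nonempty $O_A$, such that $\big|\ddot y+|\ddot y|\gamma\big|\le\varepsilon_0|\ddot y|+K$.

Constants $C$ may depend on $k,r,K$, but not on the obstacles or the curve. If $\gamma\neq0$, both $0$ and $\gamma$ belong to $\partial d_{O_A}(y)$. So (A2) gives, for all vectors $v$,

$$\gamma\in\partial\psi(y)-\partial\psi(y),\qquad|v\cdot\ddot y|\le(|v\cdot\gamma|+\varepsilon_0|v|)|\ddot y|+K|v|.\tag{4.1}$$

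Let $E\subset\mathbb R^k$ be a subspace and let $z$ be the projection of $y$ on $E^\perp$. An interval $J\subset I$ and a positive affine function $\ell$ on $J$ form an *$E$-tube* if there are affine functions $L$ and $\alpha$ such that

$$|y-L|\le\ell,\qquad|\psi(y)-\alpha|\le\ell,\qquad G_J(1+|\ddot z|)\le\ell\qquad\text{on }J.$$

These conditions pass to subintervals. Normalize $(J,\ell)$. For a function $f$ on $\mathbb R^k$ write $f^*(\tau,\xi)=f(L(t)+\ell(t)\xi)/\ell(t)$, and put

$$w=(y-L)^*,\qquad\beta=\big(G_J(1+|\ddot z|)\big)^*,\qquad\Psi=\psi^*-\alpha^*.$$

Then $|w|\le1$, and $\beta$ is concave with values in $[0,1]$. The function $\Psi$ is convex in each variable and $\Lambda$-Lipschitz in $\xi$, and $|\Psi|\le1+\Lambda+\Lambda|\xi|$. Hence, with right derivatives,

$$\omega_R(\tau):=|\beta'(\tau)|+\sup_{|\xi|\le R}|\partial_\tau\Psi(\tau,\xi)|\le C_R/\tau,\qquad0<\tau\le\tfrac12.\tag{4.2}$$

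For $J'\subset J$ we have $|J'|^3=12\int|(G_{J'}1)'|^2$, and $\int|(G_{J'}\mu)'|^2=\int G_{J'}\mu\,d\mu$ increases with $\mu\ge0$. Thus (A1) gives

$$\int_{\tau_1}^{\tau_2}|w'|^2\le12K\int_{\tau_1}^{\tau_2}\big(|\sigma'|^2+|\beta'|^2\big)\tag{4.3}$$

whenever $\sigma$ agrees with $w$ at $\tau_1,\tau_2$ and $L+\ell\sigma$ stays in $S$.

**LEMMA 4.2.** *In any tube the following hold.*

*(a) If $y$ lies in the same cell at normalized times $0<\tau_1<\tau_2\le\frac12$, then*
$$\int_{\tau_1}^{\tau_2}|w'|^2\le\frac C{\tau_2-\tau_1}+C\int_{\tau_1}^{\tau_2}\omega_1^2.$$

*(b) $\int_\tau^{2\tau}|w'|^2\le C/\tau$ for $0<\tau\le\frac14$.*

*Proof.* Let $\psi$ control $f$, and fix $|\xi|\le R$. The functions $\Psi\pm f^*$ are convex in $\tau$. Their deviations from their chords over $[0,1]$ are nonpositive and have a bounded sum. Consequently

$$f^*(\cdot,\xi)=\text{affine}+f_1,\qquad|f_1|\le C_R\text{ on }[0,1],\qquad|f_1'|\le C_R/\tau\text{ on }(0,\tfrac12].\tag{4.4}$$

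Suppose $(\tau_1,\xi_1)$ and $(\tau_2,\xi_2)$ represent points of a cell $Z$, with $|\xi_i|\le R$, and let $f$ be a component of $\Delta_Z$. Then $|f^*(\tau_i,\xi)|\le2\Lambda R$, so (4.4) gives $|\partial_\tau f^*(\tau_2,\xi)|\le C_R/(\tau_2-\tau_1)$. Since $|\partial_\tau^2f^*|\le\partial_\tau^2\Psi$, it follows that
$$|\partial_\tau f^*|\le C_R/(\tau_2-\tau_1)+\omega_R\quad\text{on }[\tau_1,\tau_2].$$
Let $\pi$ be the affine path between the two points. The path $\sigma=\pi+\Delta_Z^*(\tau,\pi)$ joins them within $Z$, and

$$|\sigma'|\le C_R/(\tau_2-\tau_1)+C\omega_R.\tag{4.5}$$

With (4.3), this proves (a).

For (b), start at $s_0=\tau$. Choose a cell $Z_j$ which contains $y$ at times arbitrarily close to $s_{j-1}$ on the right, and let $s_j$ be the last time in $[\tau,2\tau]$ at which $y\in Z_j$. Cells are closed and none is chosen twice, so $2\tau$ is reached in at most $N$ steps.

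At an intermediate time $s_j$ the curve lies in a junction $Z\subset Z_j\cap Z_{j+1}$. The function $|\Delta_Z|^*(\cdot,0)$ is nonnegative, and is at most $\Lambda$ at $s_j$. Its affine part in (4.4) is therefore at least $-C$ at $0$ and $1$, and at most $C$ at $s_j$. Hence $|\Delta_Z^*(s,0)|\le C$ for every $s\in[\tau,2\tau]$.

Since $(s,\Delta_Z^*(s,0))$ represents a point of $Z$, we may visit the junctions at equally spaced times, at bounded values of $\xi$. Joining successive points by (4.5) gives a path from $w(\tau)$ to $w(2\tau)$ with $|\sigma'|\le C/\tau$. Now apply (4.3). ∎

The next lemma assembles estimates in tubes of varying width.

**LEMMA 4.3.** *Let $\mu,F\ge0$ be finite measures, and let $\rho>0$ be continuous on $J$ with $|\rho''|\le F$. Call $J'\subset J$ short if $G_{J'}F\le\frac12\rho_{J'}$ on $J'$, in which case $\frac12\rho_{J'}\le\rho\le\frac32\rho_{J'}$. If $A>0$ and $G_{J'}\mu\le A\rho_{J'}$ on every short interval, then*
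$$G_J\mu\le32A(\rho+G_JF).$$

*Proof.* Suppose that $V=G_J\mu-11A\rho-32AG_JF$ has a positive maximum, necessarily at an interior point $s$. Let the interval $J'=\{t:|\int_s^t\rho^{-2}|\le\lambda\}$ grow with $\lambda$ until either $\max G_{J'}F/\rho_{J'}=\frac12$ or it reaches an end of $J$. Then $J'$ is short, and normalization of $(J',\rho_{J'})$ sends $s$ into $[\frac1{10},\frac9{10}]$. Equivalently, each endpoint contributes at least a tenth of the interpolated value $\rho_{J'}(s)$. We have

$$0\le V(s)-V_{J'}(s)\le A\rho_{J'}(s)-21A\,G_{J'}F(s).$$

In the first case, concavity gives $G_{J'}F(s)\ge\rho_{J'}(s)/20$, so the right side is negative. In the second, $V=-11A\rho$ at one end of $J'$, so $V(s)-V_{J'}(s)\ge\frac{11}{10}A\rho_{J'}(s)$. Both are impossible. ∎

## 5. A BOUND ON THE ACCELERATION

**PROPOSITION 5.1.** *Given $k,r,K$, there are $\varepsilon_0>0$ and $C$ such that (A1) and (A2) imply $\|\ddot y\|_{J,\ell}\le C$ for every subspace $E$ and every $E$-tube. If also $|I|\le1$ and $|\dot y|\le K$, then $\int_I|\ddot y|\le C$.*

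*Proof.* The second assertion follows from the first. With $I=[a,b]$, take $E=\mathbb R^k$ and $\ell=\Lambda K(t-a)+\iota$. Let $\iota\downarrow0$, divide by $t-a$, and let $t\downarrow a$. This bounds $\int\frac{b-t}{b-a}|\ddot y|\,dt$. Add the same estimate with time reversed.

We prove the first assertion by induction on $d=\dim E$, reducing $\varepsilon_0$ at each stage. For $d=0$ it is part of the definition of a tube. Let $A_0\ge1$ be a bound for dimension $d-1$, and put

$$\varepsilon=\frac1{4A_0},\qquad A=2(1+K)A_0,\qquad\varepsilon_1=\frac1{16\Lambda A}.$$

We require $\varepsilon_0\le\min\{\varepsilon,\varepsilon_1\}$.

*Step 1. Tubes with a neutral direction.* Call a unit vector $e\in E$ *neutral* on $J$ if $|e\cdot\gamma|\le\varepsilon$ a.e. on $J$. Suppose that an $E$-tube has such a vector, and let $X=\|\ddot y\|_{J,\ell}<\infty$. By (4.1), multiplying $\ell$ by $1+K+2\varepsilon X$ produces an $(E\cap e^\perp)$-tube. Hence $X\le A_0(1+K+2\varepsilon X)$, that is,

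$$\|\ddot y\|_{J,\ell}\le A.\tag{5.1}$$

*Step 2. Oscillations are few.* We claim that, for each $\delta>0$, the number of nonoverlapping intervals $[a,b]\subset[0,1]$ with $|w(b)-w(a)|\ge\delta$ has a bound common to all $E$-tubes.

If not, there is a sequence of obstacles, curves and tubes with $M\to\infty$ such intervals. After rotating, reversing time and discarding intervals, we may suppose that $E$ is fixed and that the intervals lie in $(0,\frac12]$. Limits in this step are taken along the sequence.

Form a measure from the variation of
$$\tau\mapsto\big(\Psi(\tau,\cdot),\ \beta,\ P_{E^\perp}w\big),$$
with the first component measured in $L^1(\{|\xi|\le3\})$. Add a unit mass at $\frac12$ and, for each cell visited by then, a unit mass at the last time $\tau\le\frac12$ at which $y$ lies in it. The total mass is bounded, by convexity and (2.2).

By Lemma 4.2(b), the numbers $\log(b/a)$ are bounded away from zero. The enlarged intervals $[a/M,Mb]$ thus overlap at most $O(\log M)$ times, and we can select one whose measure tends to zero. On it, $\beta$, $P_{E^\perp}w$ and $\Psi(\cdot,\xi)$ have oscillations tending to zero. This is uniform in $|\xi|\le3$, because $\Psi$ is Lipschitz in $\xi$. Convexity gives $\tau\omega_1(\tau)\to0$ uniformly on $[a,Mb/2]$.

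A cell visited at a time $\tau\in[a,b]$ is visited again in $(Mb,\frac12]$. Lemma 4.2(a) and (4.2) therefore give $\tau\int_\tau^{2\tau}|w'|^2\le o(1)+C/M$. Thus

$$\sup_{\tau\in[a,b]}\int_\tau^{2\tau}|w'|\to0.\tag{5.2}$$

Pass to a subsequence along which $\Psi(\tau,\cdot)$ tends to a convex function $\Psi_0$, uniformly for $\tau\in[a,b]$, and along which $w(a)$, $w(b)$ and the sets $w([a,b])$ converge. The limit set is a continuum with more than one point, contained in a translate of $E$.

At distinct points of that translate, the sets $P_E\partial\Psi_0$ have disjoint interiors in $E$, by monotonicity. So only countably many of these interiors are nonempty. Choose $\xi_0$ in the continuum, different from the limits of $w(a)$ and $w(b)$, at which the interior is empty. There is then a unit vector $e\in E$ such that $e\cdot p$ is constant for $p\in\partial\Psi_0(\xi_0)$.

Fix $\rho>0$ small enough. Far along the sequence, for a.e. $\tau\in[a,b]$ with $|w-\xi_0|\le\rho$, we have

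$$|e\cdot\gamma|\le\varepsilon,\qquad|(w-\xi_0)\cdot\gamma|\le\varepsilon_1\rho.\tag{5.3}$$

Indeed, $\gamma$ is a difference of two elements of $\partial_\xi\Psi(\tau,w)$. The first inequality holds because limits of subgradients are subgradients of the limit. For the second, put $v=w-\xi_0$. Convexity gives
$$|v\cdot\gamma|\le\Psi(\tau,\xi_0+2v)-2\Psi(\tau,\xi_0+v)+\Psi(\tau,\xi_0),$$
and the corresponding expression for $\Psi_0$ is $o(|v|)$.

Choose $\tau_0\in[a,b]$ with $w(\tau_0)\to\xi_0$. Let $T$ be the largest interval about $\tau_0$ on which $|w-\xi_0|\le\rho$. It lies inside $(a,b)$, and $|w-\xi_0|=\rho$ at its ends. With width $2\Lambda\rho\ell$, it eventually corresponds to an $E$-tube on which $e$ is neutral. So $G_T|w''|\le2\Lambda A\rho$ by (5.1). Applying (4.1) and (5.3) to the second derivative of $\frac12|w-\xi_0|^2$, we obtain

$$\tfrac12\rho^2\le G_T(|w'|^2)(\tau_0)+2\Lambda A(\varepsilon_1+\varepsilon_0)\rho^2+o(1).\tag{5.4}$$

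The middle term is at most $\rho^2/4$.

Divide the interior of $T$ into intervals $T_j$, each as long as its distance from the nearer end of $T$. By (2.1) and (2.2),
$$\sum_j|T_j|\sup_{T_j}|w'|\le\int_T|w'|+\int_T\operatorname{dist}(\tau,\partial T)|w''|\le C\rho.$$
Hence $G_T(|w'|^2)\le C\rho\sup_j\int_{T_j}|w'|$, which tends to zero by (5.2). This contradicts (5.4), and the claim is proved.

*Step 3. Subdivision.* Let $\delta>0$, and let $\phi_1,\dots,\phi_j\le\psi$ be convex and $\Lambda$-Lipschitz. We show that every $E$-tube is covered by finitely many subintervals $J'$, called *pieces*, with two properties. On each piece, $w$ and the functions $\min\{1,(\psi-\phi_i)(y)/\ell\}$ oscillate by at most $\delta$. And, for all measures $\mu$,

$$\|\mu\|_{J,\ell}\le C(\delta,j)\max_{J'}\|\mu\|_{J',\ell}.\tag{5.5}$$

For fixed $|\xi|\le1$ we have
$$\min\{1,\psi^*-\phi_i^*\}=\Psi-\max\{\phi_i^*-\alpha^*,\Psi-1\},$$
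a difference of uniformly bounded convex functions of $\tau$. The left side is $2\Lambda$-Lipschitz in $\xi$. Using a finite net of values of $\xi$, together with Step 2, we can cut $[0,1]$ into a bounded number of intervals on which all the functions concerned oscillate by at most $\delta/3$.

By convexity and Lemma 4.2(b), applied at both ends, these functions have a common modulus of continuity in the variable $\log(\tau/(1-\tau))$. Enlarge each interval on both sides by a small fixed amount in this variable, to obtain a piece. On the original interval, $\min\{\tau,1-\tau\}$ is at most a constant times the distance to the ends of the piece. Now (5.5) follows from (2.1).

*Step 4. A second induction.* Put $\theta=\varepsilon/(4d+4)$ and $\delta=\varepsilon/16$. A number $0<\eta\le\min\{\theta,\delta\}$ will be fixed in Step 6, and we require $\varepsilon_0\le\eta$. Take a finite $\eta$-net in the ball of radius $\Lambda$ in $E$. For $q$ in the net define

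$$\phi_q(x)=\inf_{\xi\in E}\{\psi(x+\xi)-q\cdot\xi+\eta|\xi|\},\qquad\Theta_q=\psi-\phi_q\ge0.$$

Say that $q$ *occurs* on $J$ if $\Theta_q(y(t))=0$ for some $t\in J$. In that case $\phi_q$ is finite, convex and $\Lambda$-Lipschitz. If $p\in\partial\psi(y(t))$ and $|P_Ep-q|\le\eta$, then $\Theta_q(y(t))=0$. In particular, the set $\mathcal Q$ of points which occur on $J$ is never empty.

We argue by induction on the size of $\mathcal Q$, and so assume a bound for $E$-tubes on which fewer points occur. Unless otherwise stated, constants may now depend on that bound and on $\eta$.

Apply Step 3 to the $\phi_q$, $q\in\mathcal Q$, with oscillation $\frac12$. A piece on which some $q\in\mathcal Q$ fails to occur is covered by the second induction hypothesis. On any other piece, $\Theta_q(y)\le\ell$ for all $q\in\mathcal Q$. By (5.5) we may therefore assume that

$$\Theta(y)\le C\ell\ \text{ on }J,\qquad\text{where }\Theta=\sum_{q\in\mathcal Q}\Theta_q.\tag{5.6}$$

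If $\mathcal Q$ has width at most $\varepsilon/2$ in some direction of $E$, that direction is neutral by (4.1), and Step 1 applies. Otherwise, recall that the centroid of a convex body in dimension $d$ is at least $1/(d+1)$ of the width away from each supporting hyperplane. So the convex hull of $\mathcal Q$ contains a ball in $E$ of radius $2\theta$. Let $q_0$ be its centre.

*Step 5. The central curve.* For all $x\in\mathbb R^k$, $\xi\in E$ and $q\in\mathcal Q$,

$$\psi(x+\xi)\ge\psi(x)+q\cdot\xi-\eta|\xi|-\Theta(x).\tag{5.7}$$

For $q'\in E$ with $|q'-q_0|\le\theta$, define the convex $\Lambda$-Lipschitz function
$$\Phi_{q'}(z)=\inf_{\xi\in E}\{\psi(z+\xi)-q'\cdot\xi\},\qquad z\in E^\perp.$$
Maximizing (5.7) over $q$ shows that, along the curve,

$$0\le\psi(y)-q'\cdot y-\Phi_{q'}(z)\le\Theta(y).\tag{5.8}$$

With an orthonormal basis $(e_i)$ of $E$, put

$$c=z+\theta^{-1}\sum_i\big(\Phi_{q_0}(z)-\Phi_{q_0+\theta e_i}(z)\big)e_i,\qquad v=y-c\in E.$$

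By (5.8) and the Lipschitz continuity of $\Theta$,

$$|v|+\Theta(c)\le C\Theta(y)\le C\ell.\tag{5.9}$$

Each $\Phi_{q'}(z)$ is within $C\ell$ of an affine function of $t$, so (2.3) and (2.4) give $G_J|c''|\le C\ell$. The same reasoning then applies to $\psi(c)$ and to each $\phi_q(c)$. Thus

$$F_0=1+|\ddot z|+|c''|+|\psi(c)''|+|\Theta(c)''|\qquad\text{satisfies}\qquad G_JF_0\le C\ell.\tag{5.10}$$

Let $p\in\partial\psi(y)$, and choose $q\in\mathcal Q$ within $\eta$ of $P_Ep$. The subgradient inequality, and (5.7) with $x=c$ and $\xi=v$, give
$$0\le p\cdot v-\psi(y)+\psi(c)\le2\eta|v|+\Theta(c).$$
By (4.1), therefore,

$$|\gamma\cdot v|\le2\eta|v|+\Theta(c).\tag{5.11}$$

*Step 6. Far from the central curve.* For $0<\iota\le1$ put

$$\rho_0=\Theta(c)/\eta+\iota\ell,\qquad\rho=\max\{|v|,\rho_0\},\qquad\Omega=\{|v|>\rho_0\},\qquad\mu=|\ddot y|\,1_\Omega.$$

No constant below depends on $\iota$. On $\Omega$, (4.1) and (5.11) give
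$$|v|''\ge\frac v{|v|}\cdot v''\ge-CF_0-4\eta\mu.$$

A continuous function $f\ge0$ which satisfies $f''\ge-\mu_1$ on $\{f>0\}$, with $\mu_1\ge0$, does so everywhere. Indeed, at each point the small second differences of $f-G_J\mu_1$ are nonnegative. Applying this to $f=\rho-\rho_0$ gives $\rho''\ge-CF_0-4\eta\mu$. Since $0<\rho\le C\ell$, (2.3) shows that

$$F=F_0/\delta+|\rho''|\qquad\text{satisfies}\qquad G_JF\le C\ell+8\eta\,G_J\mu.\tag{5.12}$$

Let $J'$ be short for $\rho$ and $F$, and write $\ell'=\rho_{J'}$. Then $G_{J'}F_0\le\delta\ell'/2$ and $|v|\le3\ell'/2$. Hence $(J',2\Lambda\ell')$ is an $E$-tube, with $L$ and $\alpha$ the chords of $c$ and $\psi(c)$. Use Step 3, with no functions $\phi_i$, to obtain pieces on which $(y-c_{J'})/\ell'$ oscillates by at most $\delta$. On these, $v/\ell'$ oscillates by at most $2\delta$.

Suppose a piece contains a point of $\Omega$. At that point $|v|\ge\ell'/2$, and we let $e=v/|v|$ there. Throughout the piece,
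$$|v|\ge\ell'/4,\qquad\big|v/|v|-e\big|\le8\delta,\qquad\Theta(c)\le\eta\rho\le6\eta|v|.$$
By (5.11), $|e\cdot\gamma|\le8\eta+8\delta\le\varepsilon$, so $e$ is neutral. On the other pieces $\mu=0$.

From (5.1) and (5.5) we obtain $G_{J'}\mu\le A'\ell'$, where $A'$ is independent of $\eta$ and of the second induction. Lemma 4.3 and (5.12) now give

$$G_J\mu\le C\ell+256A'\eta\,G_J\mu.$$

Fix $\eta=\min\{\theta,\delta,1/(512A')\}$. Then $G_J\mu\le C\ell$, and hence $G_JF\le C\ell$.

*Step 7. Conclusion.* On $\Omega_\iota=\{\Theta(y)\ge\iota\ell\}$ we have $\rho\le C\Theta(y)$, by (5.9). So, at a point of $\Omega_\iota$ in a short interval, some $q\in\mathcal Q$ has $\Theta_q(y)\ge\ell'/C$.

Apply Step 3 to the tube $(J',2\Lambda\ell')$ and the functions $\phi_q$, with a sufficiently small fixed oscillation. On every piece which meets $\Omega_\iota$, some $q\in\mathcal Q$ then fails to occur. The second induction hypothesis, (5.5) and Lemma 4.3 yield

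$$G_J(|\ddot y|1_{\Omega_\iota})\le C(\rho+G_JF)\le C\ell.$$

Let $\iota\downarrow0$. On the remaining set $\{\Theta(y)=0\}$ we have $y=c$, so $\ddot y$ agrees a.e. there with the density of $c''$. By (5.10), $G_J|\ddot y|\le C\ell$. Both inductions are complete. ∎

## 6. PROOF OF THEOREM 3.1

Empty obstacles are discarded. Constants $C$ depend only on $K,n,m,k,r$. We first impose a further hypothesis.

**(H4)** $O_i=\{d_{Y_i}<\epsilon\}$, where $Y_i$ is compact and convex and $\epsilon>0$. Obstacles whose closures have a common point themselves have a common point. The points $h(0,x_0)$ and, if prescribed, $y_1$ lie outside the closures of the obstacles.

### Proof under the supplementary hypothesis

Write $y=\bar y$. The unit outer normal to $O_i$ is $\nabla d_{Y_i}$, which is Lipschitz near $\partial O_i$. Suppose $y(t)\in\partial O_i$ for $i\in A$. Then $O_A$ contains a ball, with centre $c_A$ and radius $s_A$ say, and

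$$\gamma_i\cdot(y(t)-c_A)\ge s_A,\qquad i\in A.\tag{6.1}$$

We apply the nonsmooth maximum principle [12, Theorem 9.3.1] to the constraint $\max_i(\epsilon-d_{Y_i}(h))\le0$. That theorem requires the Lipschitz constant of the data in $x$ to be integrable along $\bar u$, and here the constant is $C(1+|u|^2)$. It gives (3.1)–(3.3), with $l$ and $g$ multiplied by some $\lambda\ge0$, and with $p$, the $\nu_i$ and $\lambda$ not all zero.

Put $\pi(t)=\Gamma((t,1])-\chi$ and $q=p-h_x^T\pi$. Then $q$ is absolutely continuous and $|q(1)|\le C\lambda$. The maximum condition reads
$$D^T\pi=\lambda(Q\bar u+b)-B^Tq.$$
By (H2), $|\pi|\le C|q|+C\lambda(1+|\bar u|)$, and therefore
$$|\dot q|\le C(1+|\bar u|)|q|+C\lambda(1+|\bar u|^2).$$
Gronwall's inequality gives $|q|\le C\lambda$.

By (H4), $\Gamma(\{0\})=0$ and at least one of $\chi$, $\Gamma(\{1\})$ is zero. If $\lambda=0$, then $q$, $\pi$, $\Gamma$ and $p$ vanish, and so do the $\nu_i$ by (6.1). Hence we may take $\lambda=1$.

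Let $W=DQ^{-1}D^T$ and, along $\bar x$, let $u_0=Q^{-1}(B^Tq-b)$. Then

$$\bar u=u_0+Q^{-1}D^T\pi,\qquad\dot y=h_t+h_xa+Du_0+W\pi.\tag{6.2}$$

It follows that $\dot y$ has bounded variation and that, on $(0,1)$,

$$d\dot y=-W\,d\Gamma+f\,dt,\qquad|f|\le C(1+|\dot y|^2).\tag{6.3}$$

At a time of contact with $O_i$, feasibility gives $\gamma_i\cdot(\dot y(t+)-\dot y(t-))\ge0$. By (6.3), $\Gamma(\{t\})^TW\Gamma(\{t\})\le0$. So $\dot y$ is continuous on $(0,1)$, and $\gamma_i\cdot\dot y=0$ on the $i$th contact set.

The derivative of a continuous function of bounded variation has no mass on the zero set of the function. Hence the singular part $\Gamma^s$ satisfies $\gamma_i^TW\,d\Gamma^s=0$ on the $i$th contact set. Multiply by the density of $\nu_i$ with respect to $\sum_j\nu_j$, and sum over $i$. Since $W$ is positive definite, $\Gamma^s=0$ on $(0,1)$.

Thus $\dot y$ is absolutely continuous and $\dot y\cdot\dot\Gamma=0$. By (6.3), the function $\mathcal H=1+\dot y^TW^{-1}\dot y$ satisfies $|\dot{\mathcal H}|\le C(1+|\dot y|)\mathcal H$. Since $\int\mathcal H\le C$, we conclude that $\dot y$, $\pi$, $\bar u$ and $p$ are bounded by $C$, and that $u_0$ and $W$ are $C$-Lipschitz in $t$.

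We next verify (A1) on intervals $J$ of sufficiently small length. Write $\mathcal E(\sigma)=\int_J|\dot\sigma-\dot y_J|^2$. We may assume that $\mathcal E(\sigma)\le\mathcal E(y)\le C|J|$. Extend $\sigma$ by $y$ outside $J$, and use the feedback

$$u=u_0(t)+Q^{-1}D^TW^{-1}\big(\dot\sigma-h_t-h_xa-Du_0(t)\big),$$

with the data evaluated at the current $(t,x)$. It produces the output $\sigma$, and by (6.2) it reproduces $\bar u$ when $\sigma=y$. The dynamics and the running cost become
$$\dot x=\hat a+\hat B\dot\sigma,\qquad\tfrac12\dot\sigma^TW^{-1}\dot\sigma+\hat b\cdot\dot\sigma+\hat l.$$
Here $\hat a,\hat B,\hat b$ are bounded and Lipschitz in $(t,x)$, and $\hat l$ is Lipschitz in $x$. The state stays within $C|J|$ of $\bar x$, and hence in $\mathcal X$.

Compare this process with the one generated by the chord $y_J$, which need not be admissible. Put $s=\int_J|\dot\sigma-\dot y_J|$. On $J$ the states differ by at most $Cs$. The function $\dot\sigma-\dot y_J$ has mean zero, and the coefficients which multiply it vary by at most $C|J|$ on $J$. So after $J$ the states differ by at most $C|J|s$, and the costs differ by

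$$\tfrac12\int_J(\dot\sigma-\dot y_J)^TW^{-1}(\dot\sigma-\dot y_J)\,dt+O\big(|J|^{3/2}\mathcal E(\sigma)^{1/2}\big).$$

The same formula holds with $y$ in place of $\sigma$. Optimality and Young's inequality give $\mathcal E(y)\le C\mathcal E(\sigma)+C|J|^3$, which is (A1).

Finally, take a small interval $I$, let $W_0$ be a value of $W$ on it, and transform $y$ and the obstacles by $W_0^{-1/2}$. The vector $\dot\Gamma$ is zero or an outer normal to a nonempty $O_A$, and it transforms to the normal $W_0^{1/2}\dot\Gamma$. By (6.3), the transformed curve satisfies (A2) with $\varepsilon_0=C|I|$. The other constants in (A1) and (A2) do not depend on $I$.

Proposition 5.1 therefore applies on intervals of a fixed small length, and $\int_0^1|\ddot y|\le C$. With (6.2), (6.3) and the bound on $\pi$, this proves (3.4) and bounds $\chi$.

### Removal of the supplementary hypothesis

Choose increasing compact convex sets $Y_i^j\subset O_i$ whose interiors exhaust $O_i$. Put $O_i^j=\{d_{Y_i^j}<\epsilon_j\}$. Take $\epsilon_j>0$ so small that the closure of $O_i^j$ lies in $O_i$, and different from the finitely many numbers $\min_y\max_{i\in A}d_{Y_i^j}(y)$. These obstacles satisfy (H4).

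Add $\int|x-\bar x|^2$ to the cost, and minimize over pairs which avoid the $O_i^j$ and have graph in $\mathcal X$. The pair $(\bar u,\bar x)$ is a competitor. By the direct method there are minimizers $(u_j,x_j)$, and $\|u_j\|_{L^2}\le C$.

Any limit $(u,x)$, weak in $u$ and uniform in $x$, is admissible for $(P)$. Lower semicontinuity and (H3) force $x=\bar x$, and strict convexity in $u$ then forces $u=\bar u$. For large $j$, therefore, $(u_j,x_j)$ satisfies (H1)–(H3) with a larger constant independent of $j$ and of the obstacles. We obtain multipliers which satisfy (3.4) uniformly.

For each nonempty $O_A$ fix a closed ball inside it. For large $j$ this ball lies in $O_A^j$, while $O_A^j$ is empty whenever $O_A$ is. Thus (6.1) bounds the masses of the $\nu_i^j$ by a multiple of $|\Gamma_j|([0,1])$. The multiple depends on the obstacles, but not on $j$.

Pass to a subsequence along which $\nu_i^j\to\nu_i$ and $\gamma_i^j\nu_i^j\to\gamma_i\nu_i$ weakly\*. The support of $\nu_i$ lies in $\{\bar y\in\partial O_i\}$. If a closed ball with centre $c$ and radius $s$ lies in $O_i$, then $\gamma_i^j\cdot(y_j-c)\ge s$ for large $j$. Hence $\gamma_i\cdot(\bar y-c)\ge s$, $\nu_i$-a.e. A countable family of balls shows that $\gamma_i$ is a nonzero outer normal, and we absorb its length into $\nu_i$.

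The rest of the limiting argument follows [13, Section 5]. Along a further subsequence, $p_j(0)$ and $\chi_j$ converge, and the bounded selections $\zeta_j$ converge weakly. Then $p_j$ tends a.e., and at $t=1$, to the function $p$ defined by the limiting integral formula. The controls $u_j=Q^{-1}(B^Tp_j-b)$ converge a.e. to $\bar u$, which gives (3.3).

The function $H$ is a polynomial in $(p,u)$ with coefficients Lipschitz in $x$. So $\partial_xH$ is upper semicontinuous in $(x,p,u)$, and Mazur's lemma gives (3.1). Condition (3.2) holds because $\partial g$ has closed graph. The bound (3.4) survives by lower semicontinuity. ∎

## 7. SHORTEST PATHS

The total curvature of a path is the supremum of the sums of the exterior angles of inscribed polygons. For a unit speed path it is at most $\frac\pi2\operatorname{Var}\dot y$.

**COROLLARY 7.1.** *Every shortest path in the complement of $r$ open convex subsets of $\mathbb R^k$ has total curvature at most $C(k,r)$. In particular, a minimizing geodesic on the boundary of a convex body in $\mathbb R^k$ has total curvature at most $C(k,1)$.*

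*Proof.* Dilate so that the path has length one, and parametrize it by arc length. It minimizes $\frac12\int|u|^2$ subject to $\dot x=u$, the obstacle constraints and fixed endpoints. Hypotheses (H1)–(H3) hold with $h=x$ and with $K$ depending only on $k$, so (3.4) applies. For the last statement, nearest point projection onto the body does not increase length. A minimizing geodesic is therefore shortest among all paths which avoid the interior. ∎

The corollary covers the collision-free translation of $N$ convex bodies $Y_1,\dots,Y_N$ in $\mathbb R^d$. The forbidden sets $\{x_i-x_j\in\operatorname{int}(Y_j-Y_i)\}$ are open and convex in $\mathbb R^{Nd}$. A shortest motion thus has total curvature bounded in terms of $N$ and $d$ alone, however tightly the bodies are packed.

For one obstacle we also obtain a linear, shape-independent form of the stability under perturbation of the constraint which is assumed in [13].

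**COROLLARY 7.2.** *Let $O\subset\mathbb R^k$ be nonempty and convex, and fix two points at which $d_O>\bar\epsilon$. Let $\vartheta(\epsilon)$ be the least length of a path which joins them in $\{d_O\ge\epsilon\}$. Then*
$$\vartheta(\epsilon')\le\vartheta(\epsilon)+C(k)(\epsilon'-\epsilon),\qquad0<\epsilon<\epsilon'\le\bar\epsilon.$$

*Proof.* Suppose $\vartheta(\epsilon)$ is finite, and let $y$ be a unit speed shortest path. Let $\varphi$ be a Lipschitz function with values in $[0,1]$ which vanishes at the ends and equals one where $d_O(y)\le\bar\epsilon$. For small $s>0$ the path $y+s\varphi\nabla d_O(y)$ lies in $\{d_O\ge\epsilon+s\}$. Integration by parts shows that its length is at most $\vartheta(\epsilon)+s\operatorname{Var}\dot y+o(s)$.

By the proof of Corollary 7.1, the upper right derivative of $\vartheta$ is therefore at most $C(k)$ wherever $\vartheta$ is finite. The function $\vartheta$ is lower semicontinuous by the Arzelà–Ascoli theorem, and the inequality follows. ∎
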